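# The Cost of Transducing Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A transduced language model is the distribution obtained by passing samples from a source language model through a finite-state transducer. Snæbjarnarson et al. (2026a) compute its prefix probabilities with a decomposition algorithm, which they prove correct when the decomposition is finite. Their theorem does not say what the computation costs or whether another algorithm could be cheaper. We address both questions without assuming finiteness. We give an algorithm that tests finiteness in polynomial time, lists a finite decomposition with polynomial delay, and makes the fewest possible calls to the source model. In the worst case, allowing randomization and any fixed multiplicative error saves at most a factor of three. We then classify all transducers that encode total functions. The cost is either polynomial or exponential in the string length, and the case can be identified in polynomial time. When all decompositions are finite, an unbounded polynomial cost is $\Theta(N^d)$ for an integer $d$, also computable in polynomial time. Finally, we determine which transducers admit a polynomial-time approximation scheme when next-symbol probabilities are bounded away from zero.

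## 1 Introduction

The units that a language model predicts are often not the units that an application needs. A finite-state transducer can convert one into the other, but scoring the converted text requires a sum over source strings, and similar-looking conversions lead to very different sums. Inserting a separator after each comma leaves one source prefix to follow. Lowercasing leaves $2^N$ for a target of $N$ letters. A rule that depends on the parity of the input length can leave infinitely many.

Snæbjarnarson et al. (2026a), extending Vieira et al. (2025), organize this sum into a *quotient* and a *remainder*. Their main theorem (Theorem 5.1) states that their algorithm returns these sets when they are finite, and their Lemma 6.1 gives a sufficient condition for finiteness. The algorithm relies on a subset construction, for which no polynomial bound is given. Snæbjarnarson et al. (2026b) handle large and infinite decompositions with an estimator that is unbiased and halts almost surely. Those two guarantees do not bound the work needed to reach a given accuracy.

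This paper strengthens the main theorem in four ways.

1. **An efficient algorithm (Theorem 2).** We remove the subset construction, decide the finiteness hypothesis in polynomial time, and return certified intervals when it fails.
2. **Optimality (Theorem 3).** For every transducer and target, our number of calls to the source model is optimal among exact algorithms. It is within a factor of three of the worst-case cost of any randomized multiplicative approximation.
3. **A classification (Theorem 4).** This is our main result. Three patterns in the transducer determine whether all decompositions are finite, whether the cost is polynomial or exponential, and, in the finite case, the exact degree. All three can be detected in polynomial time, even in ambiguous transducers.
4. **Smooth sources (Theorem 6).** When next-symbol probabilities are bounded below, one of these patterns is the only obstacle to approximation in polynomial time.

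The finiteness criterion in Theorem 4 adapts the continuity tests of Prieur (2002) and Dave et al. (2020). The upper bound on the degree uses a theorem of Weber and Seidl (1991). Appendix C discusses these connections.

## 2 Background

**Strings.** Let $\mathcal X$ and $\mathcal Y$ be the source and target alphabets. We write $x\preceq x'$ if $x$ is a prefix of $x'$, and $\langle x\rangle=x\mathcal X^*$. Two strings **mismatch** if neither is a prefix of the other.

**Language models.** A source model $p$ is a distribution on $\mathcal X^*$, with prefix probabilities $\vec p(x)=p(\langle x\rangle)$. A **call** at $x$ returns the next-symbol distribution $\vec p(\cdot\mid x)$ on $\mathcal X\cup\{\mathsf{eos}\}$. Algorithms may make calls at any strings, adaptively. Arithmetic on probabilities has unit cost.

**Transducers.** Throughout, $f\colon\mathcal X^*\to\mathcal Y^*$ is a total function encoded by a possibly nondeterministic transducer $T$. We put $F(x)=f(x)\,\mathsf{eos}$ and assume that every state lies on an accepting path. Since $f$ is a function:

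> **(F1)** Two paths with the same endpoints and the same input have the same output.

By (F1), arcs that scan $\varepsilon$ can be removed in polynomial time. We therefore assume that each arc scans one symbol and emits a string, and that each accepting state has a final string ending in $\mathsf{eos}$. Let $n$ be the number of states, and let $\ell$ bound the lengths of all these strings.

A **run** is a path from an initial state. A **completion** of a state is a path from it to an accepting state, and its output includes the final string. A path is **silent** if its output is empty, and **emitting** otherwise. Since $f$ is total:

> **(F2)** $F(\langle x\rangle)$ consists of the strings $oc$, where $o$ is the output of a run on $x$ and $c$ is the output of a completion of that run's last state.

We also use the **subdivided transducer** $\widehat T$. It replaces each arc that emits $j>1$ symbols by a path of $j$ arcs, each emitting one symbol, of which only the first scans a symbol. It satisfies (F1), and each of its nonempty closed paths has nonempty input.

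**Transduced language models.** A **target** is a string $y\in\mathcal Y^*\cup\mathcal Y^*\mathsf{eos}$, and we write $N=|y|$. Its **precover** is $\mathcal P(y)=\{x: y\preceq F(x)\}$. We want to compute
$$Z_p(y)=p(\mathcal P(y)),$$
which is a prefix probability of the transduced model, or a string probability if $y$ ends in $\mathsf{eos}$.

Following Snæbjarnarson et al. (2026a), we call $x$ a **member** if $x\in\mathcal P(y)$, a **cylinder** if $\langle x\rangle\subseteq\mathcal P(y)$, and **live** if $\langle x\rangle$ meets $\mathcal P(y)$. The **quotient** $\mathcal Q(y)$ is the set of prefix-minimal cylinders. The **remainder** $\mathcal R(y)$ is the set of members that are not cylinders. Together they form the **optimal prefix decomposition**, and
$$Z_p(y)=\sum_{x\in\mathcal Q(y)}\vec p(x)+\sum_{x\in\mathcal R(y)}p(x).$$

## 3 The Undecided Tree

Two examples show what the existing conditions miss.

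**Example 1.** Let $f(\mathtt a^i)=\mathtt b^i$ for even $i$ and $f(\mathtt a^i)=\mathtt c^i$ for odd $i$. This map is from Snæbjarnarson et al. (2026a). The remainder of $\mathtt b$ is infinite, but there is only one source prefix of each length, so the sum is cheap to approximate.

The target $\mathtt{bc}$ has an empty decomposition. Their algorithm nevertheless diverges on it, because it first recurses on $\mathtt b$. The hypothesis of their Theorem 5.1 must therefore be imposed on every prefix of the target. Our algorithm needs it only for the target itself.

**Example 2.** Let $f(\mathtt a^i)=\mathtt c^i$ and $f(\mathtt a^i\mathtt bz)=\mathtt c^{2i}$ for $z\in\{\mathtt a,\mathtt b\}^*$. The first $N+1$ source symbols settle membership in $\mathcal P(y)$, so every decomposition is finite. However, arbitrarily long inputs map to $\varepsilon$. Every transducer for $f$ thus has a silent cycle and fails the hypothesis of their Lemma 6.1.

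In both examples, the work is spent on prefixes whose membership is not yet settled. Call $x$ **undecided** if it is live but not a cylinder, and let $\mathcal U(y)$ be the set of undecided strings. This set is prefix-closed, so it forms a tree.

**Lemma 1.** *$\mathcal U(y)$ consists of the strict prefixes of elements of $\mathcal Q(y)$ and the prefixes of elements of $\mathcal R(y)$. It is finite if and only if the decomposition is finite.*

*Proof.* The listed prefixes are live and are not cylinders. Conversely, an undecided $x$ has an extension in $\mathcal R(y)$ or in $\langle q\rangle$ for some $q\in\mathcal Q(y)$. In the second case, $x$ is a strict prefix of $q$, because $x$ is not a cylinder. Thus a finite decomposition gives a finite tree. For the other direction, $\mathcal R(y)\subseteq\mathcal U(y)$ and $\mathcal Q(y)\subseteq\{\varepsilon\}\cup\mathcal U(y)\mathcal X$. ∎

## 4 Algorithms

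The following algorithm searches the undecided tree depth first, down to a cutoff $L\le\infty$.

```
def explore(y, L):
  lo ← 0;  gap ← 0
  def visit(x, w):                # w is the prefix probability of x
    if not is_live(x, y): return
    if is_cylinder(x, y): report x in Q;  lo += w;  return
    if |x| = L: gap += w;  return
    π ← call(x)
    if is_member(x, y): report x in R;  lo += w·π(eos)
    for a in 𝒳: visit(xa, w·π(a))
  visit(ε, 1)
  return [lo, lo + gap]
```

**Theorem 2 (Correctness and efficiency of `explore`).** *For every $T$ and every target $y$:*

1. *The three checks take time polynomial in $|T|$, $N$ and $|x|$. Whether the decomposition of $y$ is finite is decidable in time polynomial in $|T|$ and $N$.*
2. *If it is finite, every undecided string is shorter than $n^2(2N+1)$. In that case `explore`$(y,\infty)$ lists the optimal prefix decomposition with polynomial delay and computes $Z_p(y)$ exactly with $|\mathcal U(y)|$ calls.*
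3. *For finite $L$, `explore`$(y,L)$ makes $|\mathcal U(y)\cap\mathcal X^{<L}|$ calls. It returns an interval that contains $Z_p(y)$ and has width at most $\Pr_{X\sim p}[|X|\ge L]$.*

### 4.1 Instantiating the Checks without Determinization

The frontiers of Snæbjarnarson et al. (2026a) discard runs that contradict the target. We keep those runs. By totality, any extension outside the precover is witnessed by an accepting path, so the cylinder check becomes a reachability question.

The **status** of an output $o$ is $|o|$ if $o$ is a strict prefix of $y$, $\top$ if $y\preceq o$, and $\bot$ if $o$ and $y$ mismatch. The last two statuses are **resolved**. The **status machine** $M_y$ simulates $T$ and tracks the status, using $n(N+2)$ states. Every completion ends with a resolved status, because no strict prefix of $y$ contains $\mathsf{eos}$.

Call a state of $M_y$ **positive** if some completion leads to $\top$, and **negative** if some completion leads to $\bot$. A state may be both. Let $D_y$ be the product of two copies of $M_y$ reading the same input, restricted to reachable pairs whose first state is positive and whose second is negative.

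*Proof of Theorem 2.* Two backward searches find the positive and negative states. Consider the set of states of $M_y$ reached on $x$. By (F2), $x$ is live exactly when this set contains a positive state, and is a cylinder exactly when it contains no negative state. It is a member exactly when the final string of some accepting state in the set leads to $\top$.

Predecessors of positive states are positive, and likewise for negative states. Hence $\mathcal U(y)$ is the set of inputs of runs of $D_y$. It is finite exactly when $D_y$ is acyclic. With Lemma 1, this proves (1).

Along a run of $D_y$, each status changes at most $N$ times. There are thus at most $2N+1$ stretches with constant statuses. If $D_y$ is acyclic, each stretch has at most $n^2$ vertices, which gives the depth bound. Every undecided string is a member or has a live child. Between consecutive reports, the search therefore climbs one branch and descends another, so the delay is polynomial.

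The algorithm calls the model exactly at the undecided strings shorter than $L$. It reports those that are members, together with the minimal cylinders of length at most $L$. Every member not counted in `lo` extends an undecided string of length $L$, and `gap` is the total mass of such extensions. This proves (2) and (3). ∎

### 4.2 Optimality

An estimator might hope to skip most of the tree. The next theorem shows that any one skipped node can change the answer by an arbitrary factor.

**Theorem 3 (Optimality of `explore`).** *Let $W\subseteq\mathcal U(y)$ be finite, $C\ge1$, and $0\le\delta<1/2$. Suppose that, for every full-support source $p$, a randomized algorithm returns a value in $[Z_p(y)/C,\;CZ_p(y)]$ with probability at least $1-\delta$. Then on some full-support source it makes at least $(1-2\delta)|W|$ calls in expectation.*

*Proof.* Assume $W\neq\emptyset$. Let $r$ be the greatest length of a string in $W$, and put $E=r+n(N+2)$. For $x\in W$, let $z_x$ be the shortest non-member extending $x$, with ties broken lexicographically. Choose a branch $B_x$ at $x$ as follows.

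- If $x$ is a member, let $a_x=\mathsf{eos}$ and $B_x=\{x\}$.
- Otherwise $z_x=x$. Choose $a_x\in\mathcal X$ with $xa_x$ live, and let $B_x=\langle xa_x\rangle$.

In both cases $z_x\notin B_x$. Shortest paths in $M_y$ show that $|z_x|<E$ and that $B_x$ contains a member of length at most $E$.

Moreover, $z_{x'}\in B_x$ implies $|x'|>|x|$. Otherwise $x'\preceq x\preceq z_{x'}$, and minimality would give $z_{x'}=z_x$.

Let $\mu_0(z)=(|\mathcal X|+1)^{-|z|-1}$ be the model with uniform next-symbol distributions. Put
$$H=4C^2(|W|+1)(|\mathcal X|+1)^{E+1},\qquad \mu=\mu_0+\sum_{x\in W}H^{\,r+1-|x|}\,\mathbf 1_{\{z_x\}},$$
and normalize $\mu$ to a distribution $p$. For each $x\in W$,
$$\vec p(a_x\mid x)=\frac{\mu(B_x)}{\mu(\langle x\rangle)}\le\frac{1+|W|H^{r-|x|}}{H^{r+1-|x|}}\le\frac{|W|+1}{H}.$$

Define $p_x$ by changing only the next-symbol distribution at $x$, averaging it with the point mass on $a_x$. This model has full support. The change multiplies the probability of each string in $B_x$ by at least $H/(2|W|+2)$. Since $\mu$ and $\mu_0$ agree on $\mathcal P(y)$,
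$$\frac{Z_{p_x}(y)}{Z_p(y)}\ge\frac{H}{2(|W|+1)}\cdot\frac{\mu_0(B_x\cap\mathcal P(y))}{\mu_0(\mathcal P(y))}\ge2C^2 .$$

The algorithm therefore returns a value at most $CZ_p(y)$ with probability at least $1-\delta$ under $p$, and at most $\delta$ under $p_x$. With the same random choices, the two executions agree until a call is made at $x$. Under $p$, that call consequently has probability at least $1-2\delta$. Summing over $x\in W$ proves the claim. ∎

With $\delta=0$, the count $|\mathcal U(y)|$ in Theorem 2 is exactly optimal. With $\delta=1/3$, approximation saves at most a factor of three. If the decomposition is infinite, no finite budget suffices for all sources.

## 5 Necessary and Sufficient Conditions for Finite and Polynomial Cost

By Theorems 2 and 3, the worst-case cost of a transformation is measured by
$$K_\infty(N)=\max_{|y|\le N}|\mathcal U(y)|\qquad\text{and}\qquad K(L)=\max_{|y|\le L}|\mathcal U(y)\cap\mathcal X^{\le L}|.$$
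The second quantity is finite for every $f$. Excluding targets that end in $\mathsf{eos}$ does not change the classification below, because $\mathcal U(y\,\mathsf{eos})\subseteq\mathcal U(y)\cup\bigcup_{b\in\mathcal Y}\mathcal U(yb)$.

**Stalls.** The **pair graph** runs two copies of $T$ on the same input. Call a pair of states $(s,s')$:

- **clashing** if some input has runs to $s$ and $s'$ whose outputs mismatch;
- **separable** if some input has runs to $s$ and $s'$ that can be completed, independently, to different total outputs.

Let $G_1$ be the pair graph restricted to clashing pairs. Let $G_2$ be its restriction to separable pairs and to arcs on which the first copy is silent. The **stall graph** $G$ is the disjoint union of $G_1$ and $G_2$. It **branches** if some vertex has two closed paths with equal length and different inputs.

**Forks.** A **fork** is a state of $T$ that can reach an emitting cycle and has two closed paths with equal length, equal outputs and different inputs.

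**Switches.** A **switch** is a pair of states $(s,s')$ of $\widehat T$ with paths
$$s\xrightarrow{u:v}s,\qquad s\xrightarrow{u':v}s',\qquad s'\xrightarrow{u'':v}s',\qquad\text{where } v\ne\varepsilon\text{ and }uu'\ne u'u''.$$
The output then hides the moment at which the machine moves from $s$ to $s'$. A **chain** is a sequence of switches $(s_1,s_1'),\dots,(s_k,s_k')$ in which each $s_{i+1}$ is reachable from $s_i'$, possibly by the empty path.

**Theorem 4 (Classification).** *For every $T$, with implicit constants depending on $T$:*

1. *Every target has a finite decomposition if and only if $G$ is acyclic.*
2. *If $G$ branches or $T$ has a fork, then $K(L)=2^{\Theta(L)}$. Otherwise $K(L)=O(L^{3n^2})$.*
3. *Suppose $G$ is acyclic. If $T$ has a fork, then $K_\infty(N)=2^{\Theta(N)}$. If $T$ has no emitting cycle, then $K_\infty$ is bounded. In the remaining case,*
$$K_\infty(N)=\Theta(N^{k+1}),$$
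*where $k$ is the greatest length of a chain, and $0\le k\le n-1$.*
4. *All these conditions, and the value of $k$ in (3), can be computed in time polynomial in $|T|$.*

*Proof.* See Appendix A.

The polynomial upper bound in (3) also covers the total number of calls needed for all next-symbol distributions along a target. Part (2) yields a dichotomy that does not assume finite decompositions.

**Corollary 5.** *Fix $T$, and consider two problems.*

- *(Exact) Compute $Z_p(y)$ for a source supported on $\mathcal X^{\le L}$, whose next-symbol distributions are given by a circuit. Here $L$ is given in unary.*
- *(Approximate) Using calls, estimate $Z=Z_p(y)>0$ within a factor $1+\epsilon$, where $0<\epsilon\le1$, for a source with $\Pr[|X|\ge j]\le2^{1-j/\lambda}$ for all $j$.*

*If $G$ does not branch and $T$ has no fork, the first problem is solvable in polynomial time, and the second deterministically in time polynomial in $N$, $\lambda$ and $\log(1/(\epsilon Z))$. Otherwise the first is #P-hard. In that case no randomized algorithm solves the second with success probability $2/3$ and polynomially many expected calls, even for $\epsilon=1$.*

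*Proof.* In the polynomial case, `explore`$(y,L+1)$ solves the first problem. For the second, increase the cutoff until `gap` $\le\epsilon\cdot$`lo`. This holds once `gap` $\le\epsilon Z/2$, hence by cutoff $\lceil\lambda\log_2(4/(\epsilon Z))\rceil$.

In the exponential case, §A.2 gives fixed strings $x_0$ and $w_1\ne w_2$ with $|w_1|=|w_2|$, and explicit targets $y_m$ of length $O(m)$, such that
$$W=x_0\{w_1,w_2\}^m\subseteq\mathcal U(y_m).$$
Apply Theorem 3 with $C=2$. The models in its proof have uniform next-symbol distributions beyond depth $O(m)$, so they satisfy the tail condition with $\lambda=O(m)$. They also have $\log(1/Z)=O(m^2)$, yet they force $2^m/3$ calls.

For #P-hardness, identify $W$ with the assignments to a Boolean formula in $m$ variables. The source first generates a uniform element of $W$. If the assignment satisfies the formula, it follows a shortest continuation to a member and stops. Otherwise it does the same for a non-member. These continuations are computable in polynomial time from $M_{y_m}$, and $2^mZ_p(y_m)$ is the number of satisfying assignments. ∎

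## 6 Smooth Source Models

The models in Theorem 3 use very small probabilities. To exclude them, call a source **$\gamma$-smooth** if every next-symbol probability, including that of $\mathsf{eos}$, is at least $\gamma$. For such sources, only forks matter.

**Theorem 6 (Approximation for smooth sources).** *Fix $T$.*

1. *If $T$ has no fork, then for each fixed $\gamma>0$ there is a deterministic algorithm that, on every $\gamma$-smooth source, returns a value in $[(1-\epsilon)Z_p(y),\,Z_p(y)]$ in time polynomial in $N$ and $1/\epsilon$.*
2. *If $T$ has a fork, there are $\gamma>0$ and targets $y_m$ of length $\Theta(m)$ with the following property for large $m$. Any algorithm that estimates $Z_p(y_m)$ within a factor $2^m$, with probability at least $2/3$ on every $\gamma$-smooth source, makes at least $2^m/3$ expected calls on one of them.*

*Proof.* See Appendix B.

## 7 Applications

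**From tokens to bytes.** Use the one-state transducer that spells out each token. If a token $t$ spells the same bytes as two shorter tokens $t_1t_2$, then the inputs $t\,t_1t_2$ and $t_1t_2\,t$ give a fork.

**From DNA to amino acids.** The codons $\mathtt{TTT}$ and $\mathtt{TTC}$ encode the same amino acid and give a fork. For this conversion and the previous one, Theorem 6 rules out a polynomial relative-error guarantee over all smooth sources for any pruning or sampling method. Such a guarantee must use further properties of the source.

**Inserting word boundaries.** A map that only inserts a new separator symbol is injective, so its transducer has no fork and no switch. If its decompositions are finite, its cost is $\Theta(N)$. Even if they are infinite, Theorem 6(1) applies.

**Every degree occurs.** Take accepting states $1,\dots,d$, with state $1$ initial. Give each state a loop $\mathtt a{:}\mathtt c$. Add an arc $\mathtt b{:}\mathtt c$ from $i$ to $i+1$ for $i<d$, and a loop $\mathtt b{:}\mathtt e$ at $d$. The machine is deterministic and has no silent arc, so $G$ is acyclic. It has no fork, and each $(i,i+1)$ is a switch. Its cost is $\Theta(N^d)$, so the bound $k\le n-1$ is attained.

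## 8 Conclusion

The undecided tree determines the worst-case number of calls needed to score a target, whether exactly or approximately. Stalls determine whether this tree is always finite. Branching stalls and forks determine whether it grows exponentially, and switches give its degree in the finite case. Each test examines the transducer alone and can be run before any call to the source model.

## A Proofs for the Classification

We use two observations repeatedly.

**(O1)** Every vertex of $D_y$ projects to a separable pair. If both statuses are resolved, they are $\top$ and $\bot$, so the pair is also clashing. Both properties are symmetric in the two states.

**(O2)** Choose $\kappa$ so that each state of $\widehat T$ has a completion with output length at most $\kappa$. Suppose a run of $\widehat T$ scans $x$, emits $o$, and can be continued to emit a further $o'\in\mathcal Y^*$ with $|o'|\ge\kappa$. Then $x\in\mathcal U(oo')$. Indeed, the continuation shows that $x$ is live. A short completion gives an output that ends in $\mathsf{eos}$ and is no longer than $oo'$, so that output does not extend $oo'$.

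### A.1 Finite Decompositions

**Lemma 7.** *If $w_1,w_2$ are the inputs of nonempty closed paths at one vertex of $G$, then $x_0\{w_1,w_2\}^*\subseteq\mathcal U(y)$ for some $x_0$ and some target $y$.*

*Proof.* Suppose the vertex is in $G_1$. Let $x_0$ reach it with mismatching outputs $o,o'$. After any sequence of the closed paths, one run still extends $o$ and the other still mismatches $o$. Take $y=o$.

Suppose it is in $G_2$. Let $x_0$ reach it with outputs $o,o'$, and choose completions with $oc\ne o'c'$. Take $y=oc$. The first run is silent on both closed paths, so all the strings are live. If the second run is also silent on both, it can always be completed to $o'c'\ne y$. Otherwise, append to $x_0$ a total of $|y|$ copies of a closed path on which the second run emits. All completions of that run then give outputs longer than $y$. Since $y$ ends in $\mathsf{eos}$, none of them extends $y$. ∎

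*Proof of Theorem 4(1).* A cycle in $G$ gives an infinite $\mathcal U(y)$ by Lemma 7. Conversely, if $\mathcal U(y)$ is infinite, then $D_y$ has a cycle, along which both statuses are constant. If both are resolved, the cycle projects into $G_1$ by (O1). Otherwise a copy with unresolved status is silent on the cycle. After exchanging the copies if necessary, the cycle projects into $G_2$. ∎

### A.2 Polynomial and Exponential Growth

**Lemma 8.** *Consider a graph with $g$ vertices, each of whose arcs scans one symbol and emits a string. Suppose no vertex has two closed paths with equal length, equal outputs and different inputs. Then its paths of length at most $L$ whose output is a prefix of $y$ have $O\big((L+1)^g(|y|+1)^g\big)$ distinct inputs.*

*Proof.* Split a path into at most $g$ segments within strongly connected components, joined by single arcs. Record its endpoints, the joining arcs, and each segment's length and output length. The number of possible records satisfies the stated bound.

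The record determines each segment's output as a factor of $y$. It also determines the segment's input. Otherwise, closing two candidate segments with the same return path would contradict the hypothesis. ∎

*Proof of Theorem 4(2).* The bound $K(L)=2^{O(L)}$ always holds. If $G$ branches, Lemma 7 gives the matching lower bound.

Suppose $s$ is a fork, with closed paths of inputs $w_1,w_2$ and common output $v$. Choose a run $x_0{:}o_0$ to $s$, a path $x_1{:}o_1$ from $s$ to a state $s'$, and an emitting closed path $u{:}w$ at $s'$. Put
$$y_{m,J}=o_0v^mo_1w^J. \tag{1}$$
By (O2), the $2^m$ strings in $x_0\{w_1,w_2\}^m$ all lie in $\mathcal U(y_{m,\kappa})$. They and the target have length $O(m)$, so $K(L)=2^{\Omega(L)}$.

Now suppose that $G$ does not branch and there is no fork. Lemma 8 applies to the pair graph restricted to separable pairs, with the outputs of the first copy. Indeed, two offending closed paths would make $G_2$ branch if their output were empty, and would project to a fork otherwise. Lemma 8 also applies to $G_1$ with all outputs erased.

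Let $|y|\le L$ and $x\in\mathcal U(y)\cap\mathcal X^{\le L}$, and take a run of $D_y$ on $x$. Let $x'$ be the longest prefix of $x$ after which some status is unresolved. It exists because $\mathcal U(\varepsilon)=\emptyset$. By (O1), $x'$ labels a path of separable pairs on which one copy, which we may take to be the first, emits a prefix of $y$. There are $O(L^{2n^2})$ choices for $x'$.

Either $x=x'$, or $x=x'ax''$ where $a\in\mathcal X$ and $x''$ labels a path in $G_1$. There are $O(L^{n^2})$ choices for $x''$. Multiplying gives the bound. ∎

### A.3 The Exact Degree

Assume that $G$ is acyclic. By Theorem 2, $K(N)\le K_\infty(N)\le K(n^2(2N+1))$, which settles the case of a fork. For the rest of this subsection, assume there is no fork.

**Lemma 9.** *Two closed paths at one state of $\widehat T$ with the same nonempty output have the same input. Consequently, every switch leads from one strongly connected component to another, and $k\le n-1$.*

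*Proof.* If the state is interior to a subdivided arc, both paths begin with the rest of that arc. Moving this piece to the end preserves the inputs and keeps the outputs equal. We may therefore assume that the state belongs to $T$.

Let the inputs be $u_1,u_2$ and the output be $v$. Since there is no fork, $u_1u_2=u_2u_1$. Hence $u_1^{|u_2|}=u_2^{|u_1|}$, and (F1) gives $v^{|u_2|}=v^{|u_1|}$. Thus $|u_1|=|u_2|$, and so $u_1=u_2$.

If a switch $(s,s')$ had a return path with input $z$, the closed paths with inputs $uu'z$ and $u'u''z$ would contradict this. Both states of a switch lie on cycles, and at most $n$ components of $\widehat T$ contain a cycle. ∎

**Lemma 10.** *If $T$ has an emitting cycle and a chain of length $k\ge0$, then $K_\infty(N)=\Omega(N^{k+1})$.*

*Proof.* Since $T$ may be ambiguous, we must show that different switching times give different inputs. We first claim that every switch satisfies
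$$u^eu'(u'')^\omega\ne u'(u'')^\omega\qquad\text{for all } e\ge1, \tag{2}$$
where $\omega$ denotes infinite repetition.

Equality would imply $u'(u'')^\omega=u^\omega$. Then $u^{|u''|}u'$ and $u'(u'')^{|u|}$ would be prefixes of $u^\omega$ of the same length, hence equal. Both label paths from $s$ to $s'$, so (F1) would give $v^{|u''|+1}=v^{|u|+1}$ and $|u|=|u''|$. But then $uu'$ and $u'u''$ would also be prefixes of $u^\omega$ of the same length, contradicting $uu'\ne u'u''$. This proves (2).

Both sides of (2) have period $|u''|$ after their first $e|u|+|u'|$ symbols. They therefore differ within their first $e|u|+|u'|+|u''|$ symbols.

Now take a chain with $k\ge1$, and put $A=1+\max_i|u_i|$. Let $x_0$ be the input of a run to $s_1$. For $1\le i<k$, let $x_i$ be the input of a path from $s_i'$ to $s_{i+1}$, and put $x_k=\varepsilon$. For $\alpha\in\{0,\dots,m-1\}^k$, define
$$x(\alpha)=x_0\prod_{i=1}^k u_i^{\alpha_i}\,u_i'\,(u_i'')^{Am-\alpha_i}\,x_i .$$
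These strings all have runs to $s_k'$ with one common output $o$, of length $O(m)$.

Suppose $\alpha$ and $\beta$ first differ at $i$, with $e=\beta_i-\alpha_i>0$. After a common prefix, $x(\alpha)$ and $x(\beta)$ continue with
$$u_i'(u_i'')^{Am-\alpha_i}\qquad\text{and}\qquad u_i^eu_i'(u_i'')^{Am-\beta_i}.$$
Both continuations have length at least $e|u_i|+|u_i'|+|u_i''|$, because $Am-\alpha_i-1\ge(A-1)m\ge e|u_i|$ and $Am-\beta_i\ge1$. So they mismatch.

The strings $x(\alpha)(u_k'')^j$ with $0\le j<m$ are therefore $m^{k+1}$ distinct strings. By (O2), all of them lie in $\mathcal U(o\,v_k^{m+\kappa})$. For $k=0$, apply this last step to a run that reaches an emitting cycle. ∎

For the upper bound we use the following result.

> **Theorem (Weber and Seidl, 1991).** Let a trim nondeterministic automaton without $\varepsilon$-arcs have no state with two distinct closed paths carrying the same label. Let $d$ be the largest integer for which there are states $q_i\ne q_i'$, $1\le i\le d$, such that each $q_{i+1}$ is reachable from $q_i'$ and, for each $i$, one string labels paths $q_i\to q_i$, $q_i\to q_i'$ and $q_i'\to q_i'$. Then every string of length $j$ has $O((j+1)^d)$ accepting paths.

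**Lemma 11.** *If every chain has length at most $k$, then $K_\infty(N)=O(N^{k+1})$. If $T$ has no emitting cycle, then $K_\infty$ is bounded.*

*Proof.* **Selecting runs.** Order the arcs of $T$. Call a run **canonical** if it is lexicographically least among the runs with its input and last state. Prefixes of canonical runs are canonical. Canonical runs form a regular language over the arcs, since an automaton can recognize the other runs by guessing a smaller competitor.

A **block** is a path of $\widehat T$ consisting of fewer than $n^2$ silent arcs followed by one emitting arc. There are finitely many blocks. Let $\Lambda$ be the set of block sequences that form an initial segment of a subdivided canonical run. This language is regular and prefix-closed. It has the following property.

> (∗) Distinct nonempty sequences in $\Lambda$ cannot have both the same input and the same last state.

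Otherwise, finishing the last subdivided arc would give two canonical runs with the same input and last state.

**Counting selected runs.** Take a trim deterministic automaton for $\Lambda$ whose states also record the last block read. Relabel each arc with the one output symbol of its block. In the resulting automaton $\mathcal A$, the accepting paths labeled $w$ correspond bijectively to the sequences in $\Lambda$ with output $w$.

Two distinct closed paths with one label at a state of $\mathcal A$ would have different inputs by (∗), contradicting Lemma 9. So the theorem of Weber and Seidl applies.

Consider states $q\ne q'$ with three paths as in that theorem, and let $u,u',u''$ be the inputs of these paths. The paths $q\to q\to q'$ and $q\to q'\to q'$ are distinct, so (∗) gives $uu'\ne u'u''$. The three paths thus project to a switch, and a sequence of such pairs projects to a chain. Hence $d\le k$. Summing over the prefixes of $y$, we find that $O(N^{k+1})$ sequences in $\Lambda$ emit a prefix of $y$.

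**Encoding undecided strings.** Let $x\in\mathcal U(y)$ have length at least $n^2$, and write $x=x'x''$ with $|x''|=n^2$. Take a run of $D_y$ on $x$. If both statuses were resolved after $x'$, its last $n^2+1$ vertices would contain a repetition, whereas $D_y$ is acyclic. So some run of $T$ on $x'$ emits a strict prefix of $y$. By (F1), we may take this run $\rho$ to be canonical.

The run $\rho$ has no $n^2$ consecutive silent arcs. To see this, fix a completion of $\rho$. Since $x'$ is undecided, $F$ is not constant on $\langle x'\rangle$. By (F2), some run $\rho'$ on $x'$ has a completion with a different total output. Every pair visited by $(\rho,\rho')$ is then separable, so $n^2$ consecutive silent arcs in $\rho$ would give a cycle in $G_2$.

It follows that the subdivision of $\rho$ is a sequence in $\Lambda$ followed by fewer than $n^2$ silent arcs. Thus $x$ is determined by a sequence in $\Lambda$ that emits a strict prefix of $y$, together with a suffix shorter than $2n^2$. This proves the first claim. If no cycle emits, then $\Lambda$ is finite, which proves the second. ∎

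Lemmas 9–11 prove Theorem 4(3). For $y\in\mathcal Y^N$, the same encoding applies simultaneously to all targets $y_{\le j}b$ with $j\le N$ and $b\in\mathcal Y\cup\{\mathsf{eos}\}$. With cached calls, $O(N^{k+1})$ calls therefore give every next-symbol distribution along $y$.

### A.4 Detecting the Patterns

**Lemma 12.** *Let the arcs of a graph be labeled by triples of strings, concatenated coordinatewise along paths. Let $\Phi$ and $\Psi$ each be a specified concatenation of at most two coordinates. One can decide in polynomial time whether some path between two given vertices makes $\Phi$ and $\Psi$ mismatch, and whether some such path makes them unequal.*

*Proof.* A one-counter machine guesses the path and marks one symbol of $\Phi$ and one of $\Psi$. It first guesses which factor holds each mark. The position of a mark is then a sum of contributions from the arcs. Each contribution depends only on the arc and on whether the mark lies before it, after it, or at a given offset within it.

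The counter stores the difference of the two positions, with its sign kept in the finite control. The machine accepts if the difference is zero and the marked symbols differ. To test inequality, it may instead count $|\Phi|-|\Psi|$ and accept if the result is nonzero. The machine has polynomial size, and emptiness of pushdown automata is decidable in polynomial time. ∎

*Proof of Theorem 4(4).* To test whether $(s,s')$ is clashing, apply Lemma 12 to the pair graph. To test whether it is separable, continue from $(s,s')$ through a completion of $s$ in the first coordinate and then a completion of $s'$ in the second. This constructs $G$, whose acyclicity is then easy to test. Branching is a reachability question in two copies of $G$ that move in step, with one bit recording whether their inputs have differed.

For forks and switches, synchronize copies of $\widehat T$ on their outputs. A copy may take a silent arc alone, but all copies take emitting arcs together and emit the same symbol. Label the arcs by the inputs.

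- A state $s$ of $T$ that reaches an emitting cycle is a fork exactly when some closed path at $(s,s)$ has inputs with $u_1u_2\ne u_2u_1$.
- A pair $(s,s')$ is a switch exactly when some path from $(s,s,s')$ to $(s,s',s')$ takes an emitting step and has $uu'\ne u'u''$. One extra bit records the emitting step.

Lemma 12 decides both conditions. In the absence of forks, Lemma 9 reduces the computation of $k$ to a longest-path problem in an acyclic graph. ∎

## B Proofs for Smooth Sources

*Proof of Theorem 6(1).* Call $x$ **near** if it can be extended to a member by fewer than $n$ symbols. Call it **far** if it is live but not near. Both properties can be tested with $M_y$.

Let $x$ be far, and take an accepting path for a member $xz$. Let $s$ be its state after $x$. The output on $x$ must be a prefix of $y$, since otherwise it extends $y$ and a shortest completion of $s$ makes $x$ near. The state $s$ must also reach an emitting cycle. Otherwise we could delete all cycles from the path on $z$ without changing its output, again making $x$ near.

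Since there is no fork, Lemma 8 applies to the restriction of $T$ to states that reach an emitting cycle. There are therefore $O((L+1)^n(N+1)^n)$ far strings of length at most $L$.

If the precover is empty, return zero. Otherwise it has a member shorter than $n(N+2)$, so $Z_p(y)\ge\gamma^{n(N+2)}$. Put
$$L=\left\lceil\gamma^{-1}\ln\frac{2}{\epsilon\gamma^{n(N+2)}}\right\rceil,\qquad L'=\left\lceil\gamma^{-1}\ln\frac{2}{\epsilon\gamma^{n}}\right\rceil .$$

Search from the empty string, expanding only far strings shorter than $L$. Let $S$ be the prefix-free set of near strings reached. It has polynomial size. Write $\psi(x)=\Pr[X\in\mathcal P(y)\mid x\preceq X]$. Far strings are not members, so
$$0\le Z_p(y)-\sum_{x\in S}\vec p(x)\psi(x)\le(1-\gamma)^L\le\tfrac{\epsilon}{2}Z_p(y).$$

For $x\in S$ we have $\psi(x)\ge\gamma^n$. Summing over all member extensions by fewer than $L'$ symbols underestimates $\psi(x)$ by at most $(1-\gamma)^{L'}\le\epsilon\psi(x)/2$. This examines at most $(|\mathcal X|+1)^{L'}$ strings for each $x$, which is polynomial in $1/\epsilon$. The two errors add up to at most $\epsilon Z_p(y)$. ∎

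*Proof of Theorem 6(2).* Use the notation of (1), and let $x_2$ be the input of a completion of $s'$. Choose $\gamma\le1/(|\mathcal X|+1)$ so small that $\theta=|\mathcal X|\gamma$ satisfies
$$\theta^{1/\ell}\le\tfrac12(1-\theta)^{|u|}.$$

Let $p$ give probability $\gamma$ to each symbol and $1-\theta$ to $\mathsf{eos}$, at every prefix. Each member of $\mathcal P(y_{m,J})$ has length at least $J/\ell-1$, so $Z_p(y_{m,J})\le\theta^{J/\ell-1}$.

Put $z=x_1u^Jx_2$. For $\sigma\in\{w_1,w_2\}^m$, obtain $p_\sigma$ from $p$ by changing the distributions at the strings $x_0\sigma z'$, where $z'$ is a strict prefix of $z$. At each of them, give probability $1-\theta$ to the next symbol of $z$ and $\gamma$ to every other option. All these models are $\gamma$-smooth. Since $x_0\sigma z$ is a member,
$$\frac{Z_{p_\sigma}(y_{m,J})}{Z_p(y_{m,J})}\ge\frac{\gamma^{|x_0|+m|w_1|}\,(1-\theta)^{|x_1x_2|+J|u|+1}}{\theta^{J/\ell-1}}\ge c\,\gamma^{m|w_1|}\,2^J$$
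for a constant $c>0$.

Choose an integer $A$ with $2^A\gamma^{|w_1|}\ge8$, and put $y_m=y_{m,Am}$. For large $m$, the ratio exceeds $4^m$. As in the proof of Theorem 3, the algorithm running on $p$ must, for each $\sigma$, make a call in $\langle x_0\sigma\rangle$ with probability at least $1/3$. These $2^m$ sets are disjoint. ∎

## C Related Work

**Transduced language models.** The precover, its decomposition and the three checks are due to Snæbjarnarson et al. (2026a). Snæbjarnarson et al. (2026b) retain lazy determinization and replace threshold pruning with sampling without replacement. The function $\psi$ in Appendix B is their optimal twist. Our lower bounds apply to both methods. Bounding a model's probability by the mass of an unexplored frontier, as in Theorem 2(3), also underlies the verifier of Wadhwa et al. (2025).

**Hardness.** Geh et al. (2024) prove hardness of marginalizing over tokenizations, and Pachet and Roy (2026) prove #P-hardness for particular regular constraints. The reduction in Corollary 5 uses the same device of encoding truth assignments in prefixes. Our contribution there is to identify the fixed transducers to which it applies and to give a polynomial algorithm for all the others.

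**Automata theory.** Finiteness of all decompositions is a form of uniform continuity. For rational functions of infinite strings, Prieur (2002) and Dave et al. (2020) decide that property through synchronized loops, and Theorem 4(1) is a finite-string version of their criterion. The pair graph is the square construction of Béal et al. (2003). Lemma 12 uses the counter technique of Gurari and Ibarra (1983); see also Filiot et al. (2018).

Forks and switches are related to the criteria for growth of regular languages (Gawrychowski et al., 2010), ambiguity (Weber and Seidl, 1991) and finite valuedness (Weber, 1990). Selecting runs lexicographically is also classical; see Sakarovitch and de Souza (2008). Ambiguity counts paths, whereas the cost of transduction counts distinct inputs that have both a successful and an unsuccessful continuation. Lemmas 10 and 11 connect the two counts. They use disambiguation only in the analysis, which is why the degree remains computable in polynomial time.

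## D Limitations

**Worst-case scope.** The lower bounds concern multiplicative error over classes of source models. They do not predict the behavior of a particular pretrained model, and we report no experiments. The constants in Theorem 4 depend on the transducer, and the exponent in Theorem 6(1) also depends on $\gamma$.

**Totality.** Our checks require a total function, as in the definition of a transduced language model. For partial functions, the cylinder check contains the universality problem for nondeterministic automata.

**Infinite decompositions.** When some decomposition is infinite, we separate polynomial from exponential growth, but we do not determine the exact polynomial order of $K(L)$.
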